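# Sharp Dominance Relations Among Lower Bounds for Scheduling Unrelated Parallel Machines

Claude

*Autonomous unpublished manuscript*

This paper compares relaxations for minimizing total weighted completion time on unrelated parallel machines. Vredeveld and Hurkens proved that the LP in starting-time variables dominates a convex quadratic relaxation and an LP in processing variables. It can exceed both by a factor approaching 3/2. We strengthen each of the two weaker relaxations so that it is still dominated, but by a factor of at most $8-4\sqrt3\approx1.072$. The starting-time bound is also at most this factor times the semidefinite bound of Bansal, Srinivasan, and Svensson. The factor is best possible in all three cases. We assume a time horizon of at least twice the largest possible machine load. On $m\ge2$ identical machines, each of the three relaxations has an integrality gap within $1/(4m^2)$ of $8-4\sqrt3$.

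(*Production-Scheduling: Multiple Machines; Linear Programming Relaxations; Convex Programming Relaxations; Worst-Case Analysis*)

## 1. Introduction

A dominance relation says which of two lower bounds is larger, but not how much is lost by using the other one. We determine this loss exactly for several relaxations of the problem $R\|\sum w_jC_j$.

An instance consists of jobs $J_1,\dots,J_n$ and machines $M_1,\dots,M_m$. Job $J_j$ has weight $w_j\ge0$ and needs a positive integer time $p_{ij}$ on $M_i$. There are no release dates, preemption is not allowed, and the weighted sum of the completion times is to be minimized. The machines are *identical* if $p_{ij}=p_j$ for all $i$. We write OPT for the optimum and $Z_A$ for the value of a relaxation (A). The *integrality gap* of (A) is the supremum of $\mathrm{OPT}/Z_A$.

Vredeveld and Hurkens (2002) studied three relaxations: the convex quadratic program (CQP) of Skutella (2001), the linear program (LPY) of Schulz and Skutella (2002), and the starting-time formulation (LPX), which goes back to Dyer and Wolsey (1990). They proved that
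$$Z_{CQP}\le Z_{LPY}\le Z_{LPX},$$
and that (LPX) also dominates a strengthening (LPY⁺) of (LPY). The integrality gaps of (CQP) and (LPY) were known to be at most 3/2. Bansal et al. (2021) showed that this is tight for (CQP) and passed the barrier with a semidefinite relaxation (SDP). Later algorithms use (SDP) (Harris 2024, Harris et al. 2026), (LPX) (Li 2020, Im and Li 2023), or the configuration LP (Li 2025). The best published guarantee that we know of is $1.3168+\epsilon$ (Tong and Xu 2026). By way of OPT, these results bound $Z_{LPX}/Z_{SDP}$ by a number close to 1.4. We know of no direct comparison of these two relaxations.

For identical machines, Chan et al. (1998) bounded the gaps of the time-indexed and configuration LPs by $(1+\sqrt2)/2\approx1.207$, the factor of Kawaguchi and Kyan (1986). Feng et al. (2026) and von Aspern et al. (2026) obtained the same factor with relaxations based on water-filling. The latter authors show that the gap of their LP is at least 9/8.

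Throughout, let
$$r=7-4\sqrt3,\qquad \rho=1+r=8-4\sqrt3\approx1.0718.$$
We define a convex relaxation (TQP), which has $2nm$ variables and no time index, and a relaxation (LPZ), which adds one family of constraints to (LPY). If the time horizon is at least $2\max_i\sum_jp_{ij}$, then
$$Z_{CQP}\le Z_{TQP}\le Z_{LPZ}\le Z_{LPX}\le\rho\,Z_{TQP}\le\rho\,Z_{SDP}.$$
The suprema of $Z_{LPX}/Z_{TQP}$, $Z_{LPX}/Z_{LPZ}$, and $Z_{LPX}/Z_{SDP}$ all equal $\rho$. On $m\ge2$ identical machines, the integrality gaps of (TQP), (LPY⁺), (LPZ), and (SDP) differ from $\rho$ by at most $1/(4m^2)$. In particular, they are below 1.135 for every $m\ge 2$.

The constraints of (TQP) are the single-machine inequalities of Queyranne (1993), applied to truncated jobs. Related ideas occur in Bansal et al. (2021, Lemma 3.1), who count any chosen subset of the jobs in the quadratic term, in the analysis of Harris (2024), and in the water-filling bounds above. Viewing a solution to (LPX) as a mixture of paths is due to Van den Akker et al. (2000). Our main contribution is the reverse inequality $Z_{LPX}\le\rho Z_{TQP}$.

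Section 2 defines the relaxations, and Section 3 orders them. Section 4 determines the worst-case ratios, and Section 5 lists what remains open.

## 2. Relaxations

We allow a job to be forbidden on a machine, in which case the corresponding variables are omitted. All variables are nonnegative.

### 2.1. Convex Quadratic and Semidefinite Relaxations

Let $\prec_i$ order the jobs by nonincreasing $w_j/p_{ij}$, with ties broken arbitrarily. The assignment variables $z_{ij}$ satisfy
$$\sum_i z_{ij}=1\qquad\forall j.\tag{1}$$
Subject to (1), relaxation (CQP) minimizes the larger of
$$\sum_{i,j}w_jp_{ij}z_{ij}\quad\text{and}\quad\sum_{i,j}w_jz_{ij}\Big(\tfrac12p_{ij}+\tfrac12p_{ij}z_{ij}+\sum_{k\prec_ij}p_{ik}z_{ik}\Big).\tag{2}$$

Relaxation (SDP) has, in addition, a symmetric nonnegative matrix $Q^i$ for each machine. It requires (1), $Q^i_{jj}=z_{ij}$, and $Q^i\succeq z_iz_i^T$, where $z_i=(z_{ij})_j$. It minimizes
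$$\sum_{i,j}w_j\Big(p_{ij}z_{ij}+\sum_{k\prec_ij}p_{ik}Q^i_{jk}\Big).$$

### 2.2. Time-Indexed Relaxations

We fix an integer horizon $T\ge2\max_i\sum_jp_{ij}$. In (LPX), the variable $x_{ijt}$, for $0\le t\le T-p_{ij}$, is the fraction of $J_j$ that starts on $M_i$ at time $t$:
$$
\text{(LPX)}\qquad\min\sum_{i,j,t}w_j(t+p_{ij})x_{ijt}\quad\text{s.t.}\quad\sum_{i,t}x_{ijt}=1\ \ \forall j,\qquad\sum_j\sum_{s=t-p_{ij}+1}^{t}x_{ijs}\le1\ \ \forall i,t.
$$

In (LPY), the variable $y_{ijt}$, for $0\le t<T$, is the time that $M_i$ spends on $J_j$ during the slot $[t,t+1)$. The objective is $\sum_jw_jC_j$, and the constraints are
$$\sum_{i,t}\frac{y_{ijt}}{p_{ij}}=1\ \ \forall j,\qquad\sum_jy_{ijt}\le1\ \ \forall i,t,$$
$$C_j\ge\sum_{i,t}y_{ijt}\Big(\frac{t+1/2}{p_{ij}}+\frac12\Big),\qquad C_j\ge\sum_{i,t}y_{ijt}\qquad\forall j.\tag{3}$$
Relaxation (LPY⁺) adds $\sum_iy_{ijt}\le1$ for all $j,t$. Relaxation (LPZ) adds instead the machine-by-machine version
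$$y_{ijt}\le\sum_s\frac{y_{ijs}}{p_{ij}}\qquad\forall i,j,t.\tag{4}$$

### 2.3. Truncated Quadratic Relaxation

Given a schedule, let $u_{ij}$ be the starting time of $J_j$ if it runs on $M_i$, and zero otherwise. Shorten each job on $M_i$ to a length $\theta_j\le p_{ij}$ without moving its start. The shortened jobs occupy disjoint intervals of total length $V=\sum_j\theta_jz_{ij}$, and the integral of $t$ over these intervals is at least $V^2/2$. Hence
$$\sum_j\theta_ju_{ij}+\frac12\sum_j\theta_j^2z_{ij}\ \ge\ \frac12\Big(\sum_j\theta_jz_{ij}\Big)^2\qquad\forall i,\ \ \forall\theta\in\prod_j[0,p_{ij}].\tag{5}$$
Relaxation (TQP) minimizes $\sum_{i,j}w_j(u_{ij}+p_{ij}z_{ij})$ subject to (1) and the convex constraints (5).

A second description of (5) will be useful. Fix a machine and drop the index $i$. A *copy* of $J_j$ is a pair $(j,s)$ with $s\ge0$. It has end $e=s+p_j$ and interval $I=[s,e]$. A *layout* is a measure $\mu$ on copies, with bounded support, that gives total mass $z_j$ to the copies of $J_j$. Its cost is $\int we\,d\mu$. Put
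$$U(t)=\mu\{s\le t<e\},\qquad H(h)=\int_0^h(h-t)\big(1-U(t)\big)\,dt.$$
The layout is *admissible* if $H(h)\ge0$ for all $h\ge0$. It is *simple* if each job has a single starting time $s_j$. For comparison, (LPX) asks for a layout with integer starting times and $U\le1$.

**Lemma 1.** *Constraints (5) hold for a machine if and only if the simple layout with $s_j=u_j/z_j$, on the jobs with $z_j>0$, is admissible.*

**Proof.** Jobs with $z_j=0$ can be ignored, as $\theta_j=0$ is the most restrictive choice for them. Since $V^2/2=\max_{h\ge0}(hV-h^2/2)$, constraints (5) say that $\sum_jz_j\theta_j(h-s_j-\theta_j/2)\le h^2/2$ for all $h$ and $\theta$. Maximizing over $\theta$ turns the left-hand side into
$$\sum_jz_j\int_{s_j}^{s_j+p_j}(h-t)^+dt=h^2/2-H(h).\qquad\square$$

For a simple layout, $H$ is piecewise quadratic with at most $2n+1$ pieces. Thus (5) can be separated in polynomial time, and the ellipsoid method approximates $Z_{TQP}$ to any precision.

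## 3. Dominance Relations Among Lower Bounds

**Theorem 1.** *Every instance satisfies*
$$Z_{CQP}\le Z_{TQP}\le Z_{LPZ}\le Z_{LPX},\qquad Z_{LPY^+}\le Z_{LPZ},\qquad Z_{TQP}\le Z_{SDP}.$$
*On identical machines, $Z_{LPY^+}=Z_{LPZ}$.*

**Proof.** We drop the index $i$ whenever we consider one machine.

*(CQP) and (TQP).* Let $(z,u)$ be feasible for (TQP). Its value is at least the first expression in (2), because $u\ge0$. On a given machine, number the jobs according to $\prec$, and put $\sigma_j=w_j/p_j$ and $\sigma_{n+1}=0$. Taking $\theta_j=p_j$ for $j\le k$ and $\theta_j=0$ otherwise gives
$$\sum_{j\le k}p_j(u_j+p_jz_j)\ge\frac12\sum_{j\le k}p_j^2z_j+\frac12\Big(\sum_{j\le k}p_jz_j\Big)^2.$$
Multiply by $\sigma_k-\sigma_{k+1}\ge0$ and sum over $k$ and over the machines. The right-hand side becomes the second expression in (2).

*(TQP) and (SDP).* Given a solution to (SDP), set $u_j=\sum_{k\prec j}p_kQ_{jk}$. This preserves the value. As $Q$ is nonnegative and $\theta_k\le p_k$,
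$$\sum_j\theta_ju_j+\frac12\sum_j\theta_j^2z_j\ge\sum_j\sum_{k\prec j}\theta_j\theta_kQ_{jk}+\frac12\sum_j\theta_j^2Q_{jj}=\frac12\theta^TQ\theta\ge\frac12(\theta^Tz)^2.$$

*(TQP) and (LPZ).* Given a solution to (LPZ), regard $y_{jt}$ as a processing rate on $[t,t+1)$, and set $z_j=\sum_ty_{jt}/p_j$. If $z_j=0$, put $u_j=0$. Otherwise, for $0\le a\le p_j$, let $\tau_j(a)$ be the first time at which $J_j$ has received $az_j$ units of processing. By (4) its rate is at most $z_j$, so $\tau_j(a)-a$ is nonnegative and nondecreasing. Define
$$u_j=\frac{z_j}{p_j}\int_0^{p_j}(\tau_j(a)-a)\,da.$$
Then $u_j+p_jz_j$ is the contribution of this machine to the first bound in (3). By monotonicity,
$$\theta_ju_j+\tfrac12\theta_j^2z_j\ge z_j\int_0^{\theta_j}\tau_j(a)\,da.$$
Summed over $j$, the right-hand side is the integral of $t$ over $V=\sum_j\theta_jz_j$ units of processing, delivered at total rate at most one. It is therefore at least $V^2/2$, which gives (5).

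*(LPZ) and (LPX).* Following Vredeveld and Hurkens, put $y_{ijt}=\sum_{s=t-p_{ij}+1}^tx_{ijs}$. The assignment and capacity constraints carry over, and $\sum_sy_{ijs}/p_{ij}=\sum_sx_{ijs}\ge y_{ijt}$. Each unit of $x_{ijs}$ contributes $s+p_{ij}$ and $p_{ij}$ to the two bounds in (3). So the value is preserved.

*(LPY⁺) and (LPZ).* Summing (4) over $i$ gives $\sum_iy_{ijt}\le1$. On identical machines, average a solution to (LPY⁺) over all permutations of the machines. The result has the same value and satisfies $y_{ijt}\le1/m=\sum_sy_{ijs}/p_j$. $\square$

## 4. Worst-Case Ratios

We will chain the copies of an admissible layout into a random sequence and run this sequence without idle time. The zeros of $H$ cut the time axis into cells. In each cell, the end of one copy has to be matched with the start of the next. Optimality of the layout makes the first-order effect of the mismatches vanish, so only their second moments matter.

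### 4.1. Three Lemmas

Fix a machine and a nonempty set of jobs with $0<z_j\le1$ and $w_j>0$. Let $P=\sum_jp_j$, and write $\theta_h=|I\cap[0,h]|$ for the length of a copy before time $h$.

In an admissible layout, every zero $h$ of $H$ satisfies
$$\int_0^hU(t)\,dt=h,\qquad\int_0^htU(t)\,dt=\frac{h^2}2,\qquad U(h+)\le1,\qquad U(h-)\le1,\tag{6}$$
where the last inequality is omitted for $h=0$. Indeed, $H$ is continuously differentiable and $H(h)=H'(h)=0$, which gives the equations. The inequalities follow from $H(h\pm\eta)=\frac12(1-U(h\pm))\eta^2+o(\eta^2)$.

**Lemma 2.** *There is a cheapest simple admissible layout. For this layout there are a finite set $\mathcal H$ of positive zeros of $H$ and numbers $\lambda_h>0$ and $\nu_j\ge0$ such that every copy $(j,s)$ in its support satisfies*
$$w_j=\nu_j+\sum_{h\in\mathcal H}\lambda_h\theta_h,\qquad\nu_js=0.\tag{7}$$

**Proof.** For $0<h\le1$ we have $2H(h)/h^2=1-\sum_jz_j((1-s_j/h)^+)^2$, because $p_j\ge1$. This is nonincreasing in $h$. For $h\ge P$ we have $H'(h)\ge h-P\ge0$. It therefore suffices to impose $H(h)\ge0$ for $h$ in the compact set $[1,P]$.

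Each $H(h)$ is concave in $(s_j)_j$. Its partial derivatives $z_j\theta_h$ are continuous in $h$ and $(s_j)_j$. The point with all $s_j=P$ satisfies every constraint strictly, including $s_j\ge0$. A minimum exists because all $w_jz_j$ are positive.

We use the theorem of John (1948) for smooth programs with a compact family of constraints. It states that, at a minimum, a nonnegative multiple of the gradient of the objective equals a nonnegative combination of the gradients of finitely many tight constraints, with not all coefficients zero. Concavity and strict feasibility force the multiplier of the objective to be positive. Normalizing it to one and dividing coordinate $j$ by $z_j$ gives (7). $\square$

Call a job *loose* if its interval in this layout contains no point of $\mathcal H\cup\{0\}$. A loose job has $s_j>0$, and hence $\nu_j=0$. Since $w_j>0$, its interval lies between two consecutive points $a_j<b_j$ of $\mathcal H\cup\{0\}$, and
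$$w_j/p_j=\sum_{h\in\mathcal H,\ h\ge b_j}\lambda_h.\tag{8}$$

**Lemma 3.** *There are an admissible layout, of the same cost as that of Lemma 2, and a finite set $\mathcal K\supseteq\mathcal H\cup\{0\}$ of zeros of its function $H$, such that every copy in the support satisfies (7) and contains a point of $\mathcal K$.*

**Proof.** Replace the starting time of each loose job by a probability distribution on $[a_j,b_j-p_j]$ with mean $s_j$. The cost and (7) are preserved. For $h\notin(a_j,b_j)$, the integral $\int_s^{s+p_j}(h-t)^+dt$ is affine in $s$ on this range. So the points of $\mathcal H$ remain zeros of $H$.

The choices that keep the layout admissible form a nonempty, weakly compact set. Take one that maximizes the sum of the second moments of the distributions.

Suppose that the interval of some copy $(j,s)$ in the support contains no zero of $H$. Then $J_j$ is loose. For some $\eta>0$, the function $H$ is positive on $F=[s-2\eta,s+p_j+2\eta]$, and thus $F\subset(a_j,b_j)$. Take a small fraction of the mass of $J_j$ that starts in $(s-\eta,s+\eta)$. Move half of it by $\eta$ and the other half by $-\eta$. Outside $F$ the function $H$ is unchanged, and on $F$ it stays positive. The second moment increases, a contradiction.

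The zeros of $H$ form a compact set. Let $\mathcal K$ consist of $\mathcal H\cup\{0\}$ and of the smallest and largest zero in each interval $[k,k+1]$, $k\in\mathbb Z$, that has a zero. An interval of length at least one that contains a zero $t\in[k,k+1]$ contains $[k,t]$ or $[t,k+1]$. Hence it meets $\mathcal K$. $\square$

The constant $r$ arises in the next lemma. The coupling that we use is of the type studied by Sarmanov (1966).

**Lemma 4.** *Let $X$ and $Y$ take values in $[0,L]$ and have the same mean, and put $\delta=|\mathbb EX^2-\mathbb EY^2|/L^2$. They have a coupling in which $\Delta=X-Y$ satisfies*
$$\mathbb E\Delta^2\le r\big(L^2+\mathbb EX^2+\mathbb E(L-Y)^2\big)+2\delta^2L^2,\tag{9}$$
$$\max\Big\{\mathbb E\big[\mathbb E(\Delta\mid X)^2\big],\ \mathbb E\big[\mathbb E(\Delta\mid Y)^2\big]\Big\}\le\frac{(1+4\delta)^3}{27}L^2.\tag{10}$$

**Proof.** Scale so that $L=1$. Let $a$ be the common mean and $q=a(1-a)\le1/4$. If $q=0$, then $\Delta=0$. Otherwise use the density
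$$\frac{xy}{a}+\frac{(1-x)(1-y)}{1-a}=1+\frac{(x-a)(y-a)}q$$
with respect to the product of the two distributions. It is nonnegative and has the required marginals.

Put $g=\mathbb EX(1-X)$, $g'=\mathbb EY(1-Y)$, and $G=g+g'$. The variances are $q-g$ and $q-g'$, and $|g-g'|=\delta$. The covariance is $(q-g)(q-g')/q$, so
$$\mathbb E\Delta^2=G-\frac{2gg'}q\le G-8gg'=G-2G^2+2\delta^2.$$
Moreover, $1+\mathbb EX^2+\mathbb E(1-Y)^2=2-G$. Since $(1+r)^2=16r$,
$$r(2-G)-(G-2G^2)=2\Big(G-\frac{1+r}4\Big)^2\ge0.$$
This proves (9).

Next, $\mathbb E(\Delta\mid X)=v(X-a)$, where $v=g'/q\in[0,1]$. Its second moment is
$$v^2(q-g)\le v^2\big(q(1-v)+\delta\big)\le\tfrac14v^2(1+4\delta-v)\le(1+4\delta)^3/27.$$
Conditioning on $Y$ is symmetric. $\square$

### 4.2. Unrelated Machines

**Theorem 2.** *Let $T\ge2\max_i\sum_jp_{ij}$. For every feasible solution $(z,u)$ to (TQP), there is a feasible solution $x$ to (LPX) with $\sum_tx_{ijt}=z_{ij}$ for all $i,j$, whose value is at most $\rho$ times that of $(z,u)$. Consequently,*
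$$Z_{LPX}\le\rho\,Z_{TQP}\le\rho\min\{Z_{LPZ},Z_{SDP}\}.$$

**Proof.** We treat each machine separately and set aside the jobs with $z_j=0$ or $w_j=0$. If no jobs remain, only Step 5 is needed. Otherwise let $\mu$ and $\mathcal K=\{0=h_0<\dots<h_K\}$ be as in Lemma 3. By Lemma 1, the cost of $\mu$ is at most the contribution of this machine to the value of $(z,u)$.

*Step 1: a unit flow.* Let $B_k=(h_{k-1},h_k)$, and let $L_k$ be its length. Divide the time axis into the cells
$$\{h_0\},\ B_1,\ \{h_1\},\ \dots,\ B_K,\ \{h_K\},\ (h_K,\infty).$$
A *cut* separates two consecutive cells. Regard each copy as an arc from the cell that contains its start to the cell that contains its end. The latter is a later cell, because the copy has positive length and meets $\mathcal K$.

The copies crossing the cuts just before and just after $\{h_k\}$ have mass $U(h_k-)$ and $U(h_k+)$, respectively. By (6), these are at most one. At each such cut, add a *dummy* arc between the two adjacent cells, with $s=e=h_k$, that brings the crossing mass up to one. Every cell other than the first and the last now has equal entering and leaving mass. For $B_k$, call this mass $\beta_k$. The remaining mass $1-\beta_k$ consists of copies that pass over $B_k$.

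Suppose that $\beta_k>0$. Let $X$ be the end of a random arc entering $B_k$, and $Y$ the start of a random arc leaving it, each drawn in proportion to mass. For $t\in B_k$,
$$1-U(t)=\beta_k\big(\Pr(X\le t)-\Pr(Y\le t)\big).$$
Integration gives
$$\int_{B_k}(1-U)\,dt=\beta_k\,\mathbb E(Y-X),\qquad\int_{B_k}t(1-U)\,dt=\frac{\beta_k}2\,\mathbb E(Y^2-X^2).\tag{11}$$
Both integrals vanish by (6). Lemma 4 therefore applies to $X-h_{k-1}$ and $Y-h_{k-1}$, with $\delta=0$. Its density, evaluated at the end of one arc and the start of the other, couples the entering and leaving arcs.

*Step 2: a random path.* Begin with a random arc leaving $\{0\}$. On reaching a one-point cell, draw a leaving arc in proportion to mass. On reaching $B_k$, draw the leaving arc from the coupling, conditioned on the entering arc. Stop in the last cell.

The arcs form a Markov chain. By induction over the cells, the expected number of path arcs in any set of arcs equals the mass of that set.

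Run the copies on the path in order, from time zero and without idle time. Let $S$ denote the actual starting time of a copy. It is an integer.

*Step 3: the mismatches.* If the path visits $B_k$, let $\Delta_k$ be the end of the entering arc minus the start of the leaving arc. Otherwise let $\Delta_k=0$. Then $\mathbb E\Delta_k=0$. We claim that, with $c=r$,
$$\mathbb E\Delta_k^2\le c\Big(L_k^2+\int|I\cap B_k|^2d\mu\Big),\qquad\mathbb E\,\Delta_k\Delta_l\le c\,L_kL_l\quad(k<l).\tag{12}$$

An entering arc has length $X-h_{k-1}$ in $B_k$, a leaving arc has length $h_k-Y$ in it, and no arc is of both kinds. So the first inequality follows by multiplying (9) by $\beta_k\le1$.

For the second, let $A$ be the path arc that crosses the cut just after $B_k$, and $A'$ the one that crosses the cut just before $B_l$. The path up to $A$ determines $\Delta_k$, and the path from $A'$ onward determines $\Delta_l$. By the Markov property,
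$$\mathbb E\,\Delta_k\Delta_l=\mathbb E\big[\mathbb E(\Delta_k\mid A)\,\mathbb E(\Delta_l\mid A)\big],\qquad\mathbb E(\Delta_l\mid A)=\mathbb E\big[\mathbb E(\Delta_l\mid A')\mid A\big].$$
The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E\,\Delta_k\Delta_l\le\|\mathbb E(\Delta_k\mid A)\|_2\,\|\mathbb E(\Delta_l\mid A')\|_2.\tag{13}$$
If $A$ passes over $B_k$, then $\Delta_k=0$. Otherwise $A$ is the arc leaving $B_k$. By (10), the square of the first norm is thus at most $\beta_kL_k^2/27$. Likewise, the square of the second is at most $\beta_lL_l^2/27$. As $1/27<r$, the claim follows.

*Step 4: the cost.* Fix $h=h_k\in\mathcal H$, and write $\theta=\theta_h$ and $D=\Delta_1+\dots+\Delta_k$. In this step, sums without an index run over the copies on the path.

Consider the path arc that crosses the cut just before $\{h\}$. Earlier arcs have $\theta=e-s$, this arc has $\theta=h-s$, and later arcs have $\theta=0$. Telescoping gives $\sum\theta=h+D$. The intervals $[S,S+\theta]$ with $\theta>0$ tile $[0,h+D]$, so
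$$\sum\theta(S+\theta/2)=(h+D)^2/2.$$
On the other hand, $\int\theta(s+\theta/2)\,d\mu=\int_0^htU\,dt=h^2/2$ by (6). Using $\mathbb ED=0$ and then (12), we obtain
$$\mathbb E\sum\theta S-\int\theta s\,d\mu=\frac12\mathbb ED^2\le\frac c2\Big(h^2+\int\theta^2d\mu\Big)=c\int\theta(s+\theta)\,d\mu\le c\int\theta e\,d\mu.$$

Multiply by $\lambda_h$ and sum over $h\in\mathcal H$. A copy with $\nu_j>0$ has $s=0$. If it is on the path, it comes first and has $S=0$. Hence (7) gives $\mathbb E\sum wS\le\int w(s+ce)\,d\mu$, that is,
$$\mathbb E\sum w(S+p)\le(1+c)\int we\,d\mu.\tag{14}$$

*Step 5: the horizon.* Let $x_{jt}$ be the probability that a copy of $J_j$ starts at actual time $t$. Append the jobs of weight zero, each with its mass $z_j$, in disjoint intervals after all other copies. This gives a solution with the required masses, capacities, and cost on some finite horizon. Among all such solutions on that horizon, take one that minimizes $\sum_{j,t}t\,x_{jt}$.

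If $x_{js}>0$, then all slots before $s$ are full. To see this, suppose that slot $t<s$ is not full, and let $s'$ be the first time after $t$ at which positive mass starts. Then slot $s'-1$ is not full either, and some of this mass can start one slot earlier, a contradiction.

It follows that $s\le\sum_kp_kz_k$, so $s+p_j\le2\sum_kp_k\le T$. The final inequality of the theorem follows from Theorem 1. $\square$

### 4.3. Identical Machines

Lemma 3 may split a job, and the random path may then contain it more than once. On identical machines we can avoid this at a small price and obtain a schedule.

**Theorem 3.** *On $m\ge2$ identical machines,*
$$\mathrm{OPT}\le\Big(\rho+\frac1{4m^2}\Big)Z_{TQP}.$$
*The same bound holds with (LPY⁺), (LPZ), (LPX), or (SDP) in place of (TQP).*

**Proof.** The last statement follows from Theorem 1. For the first, we may assume that the ratios $w_j/p_j$ are positive and distinct, by increasing the weights slightly and passing to the limit. By symmetry and convexity, (TQP) has an optimal solution that is the same on all machines, with $z_{ij}=1/m$. Let $\mu$ be the simple layout of Lemma 2. Its cost is $Z_{TQP}/m$.

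Start with $\mathcal K=\mathcal H\cup\{0\}$. For each job whose interval contains a zero of $H$, add one such zero to $\mathcal K$. Every other job is loose. For such a job, add the nearest zeros on its two sides, so that it lies in a cell $B_k$ on which $H>0$. By (8), no second job lies inside that cell.

Add the dummy arcs as in Step 1, split into arcs of mass $1/m$. Consider a cell $B_k$ with a job $J_j$ inside it. Since $U$ is a step function and $H>0$ on $B_k$, we have $U(h_{k-1}+)<1$ and $U(h_k-)<1$. So a dummy arc enters $B_k$, and another leaves it. Slide $J_j$ to the nearer end of the cell, where it replaces one dummy arc. It moves by at most $(L_k-p_j)/2$.

After these moves, every job is an arc to a later cell, and exactly $m$ arcs cross each cut. Let $N=m\beta_k$ be the number of arcs entering $B_k$. We apply (11) to the moved jobs. The first integral is still zero. The second has absolute value at most $p_j(L_k-p_j)/(2m)\le L_k^2/(8m)$. Thus Lemma 4 applies with $\delta\le1/(4N)$. In a cell that had no job inside it, $\delta=0$.

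The coupling of a cell, multiplied by $N$, is a doubly stochastic matrix. By Birkhoff's theorem, it is realized by a random bijection between the entering and leaving arcs. Choose these bijections independently, and use independent uniform bijections in the one-point cells. They link the arcs into $m$ paths, which together form a schedule. One of these paths, chosen uniformly, is distributed as the path of Step 2.

We verify (12) with $c=r+1/(4m^2)$. After multiplication by $\beta_k$, the last term of (9) is at most $L_k^2/(8Nm)$.

- If $N=m$, this term is at most $L_k^2/(8m^2)$, which is covered by the increase from $r$ to $c$.
- If $N<m$, then $\beta_k\le1-1/m$, and some copy passes over $B_k$. Each of these facts leaves an amount $rL_k^2/m$ unused in the first inequality of (12). This suffices, because $2r>1/8$.

For the cross terms, note that $\Delta_k=0$ if $N\le1$. For $2\le N\le m$, inequality (10) bounds the squared norm that $B_k$ contributes to (13) by
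$$\frac Nm\cdot\frac{(1+1/N)^3}{27}L_k^2\le\frac{(1+1/m)^3}{27}L_k^2\le cL_k^2.$$
The first inequality holds because $(N+1)^3/N^2$ increases for $N\ge2$. For $m=2,3,4$, the second one reads $1/8\le c$, $64/729\le c$, and $125/1728\le c$, all of which are true. For $m\ge5$ it follows from $0.064<r$.

The moves change none of the lengths $|I\cap B_k|$ and $\theta_h$, $h\in\mathcal H$, and they affect only jobs with $\nu_j=0$. Step 4 therefore holds with the telescoping done on the moved arcs and all integrals taken over the original layout $\mu$. By (14), the expected cost of the schedule is at most $(1+c)Z_{TQP}$. $\square$

### 4.4. Examples

The first example shows that Theorem 2 is tight for (TQP), (LPZ), and (SDP). It also shows that the integrality gaps of these relaxations and of (LPY⁺) on $m$ identical machines are at least $\rho-1/(4m^2)$.

**Example 1.** Take $m\ge2$ identical machines and $n$ jobs with $w_j=1$ and $p_j=m$. Let $m\le n\le2m$ and $\xi=n/m$. In (LPX), everything that starts before time $m$ uses slot $m-1$. Hence a mass of at least $n-m$ ends at time $2m$ or later, and
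$$\mathrm{OPT}\ge Z_{LPX}\ge m^2(2\xi-1).$$

Setting $y_{ijt}=1/n$ for $t<n$ gives a solution to (LPZ) of value $m^2(\xi^2+\xi)/2$. The same value is attained in (SDP) by $z_{ij}=1/m$ and $Q^i_{jk}=\xi(\xi-1)/(n(n-1))$ for $j\ne k$. Indeed, $Q^i-z_iz_i^T$ has eigenvalue zero on the all-ones vector and eigenvalue $1/m-Q^i_{12}\ge0$ on its orthogonal complement. By Theorem 1, (TQP) and (LPY⁺) have at most this value as well.

With $\xi^*=(1+\sqrt3)/2$, the resulting ratio is
$$\frac{4\xi-2}{\xi^2+\xi}=\rho-\rho\,\frac{(\xi-\xi^*)^2}{\xi^2+\xi}.$$
If $n$ is the integer nearest to $\xi^*m$, this is at least $\rho-\rho/(8m^2)$.

The next example shows that, on unrelated machines, none of the relaxations (CQP), (LPY), and (LPY⁺) comes as close to (LPX).

**Example 2.** Take $n$ jobs of unit weight, one fast machine on which every job takes time 1, and $b^2$ slow machines on which every job takes time $b$. Each slot of the fast machine holds mass at most one, so
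$$Z_{LPX}\ge bn-\sum_{t\ge1}(b-t)^+\ge bn-b^2/2.$$

First let $n=2b$. Process every job at rate $1/n$ in the first $b$ slots of the fast machine and in the first slot of every slow machine. This is feasible for (LPY) with $C_j=(b+1)/2$. Hence $Z_{LPX}/Z_{LPY}\ge3b/(2b+2)$, which tends to 3/2. The same lower bound holds for (CQP), by Theorem 3 of Vredeveld and Hurkens, which states that $Z_{CQP}\le Z_{LPY}$.

Now let $b=10k$ and $n=15k$. Process every job at rate $1/n$ in the first $9k$ slots of the fast machine, and at rate $4k/(4k+1)$ in the first $4k+1$ slots of a slow machine of its own. This is feasible for (LPY⁺) with $C_j=(11k+1)/2$. The resulting lower bound on $Z_{LPX}/Z_{LPY^+}$ tends to $40/33>1.21$.

Finally, (SDP) cannot be placed below (LPX) in Theorem 1. Together with Example 1, the next example shows that the two are incomparable.

**Example 3.** There are two machines. Job $J_1$ has weight 2 and takes time 2 on either machine. Each machine also has one job of unit weight and length that is forbidden on the other machine. On each machine, start half of $J_1$ at time 0, and halves of the unit job at times 0 and 1. This shows that $Z_{LPX}\le7$. In (SDP), $z_{ij}=1$ forces row $j$ of $Q^i-z_iz_i^T$ to vanish, so $Q^i_{1j}=z_{i1}$. Thus $Z_{SDP}=\sum_i(1+6z_{i1})=8$.

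## 5. Concluding Remarks

The starting-time relaxation improves on (TQP), (LPZ), and (SDP) by at most 7.2%, and this worst case is approached already with identical jobs on identical machines. The proof of Theorem 2 treats each machine separately and preserves the fractional assignment. It therefore also covers machine-dependent weights and arbitrary side constraints on $z$.

Theorem 2 compares lower bounds and does not give a new approximation algorithm for unrelated machines. We leave two questions open. The supremum of $Z_{LPX}/Z_{LPY^+}$ on unrelated machines lies between $40/33$ and $3/2$, and we have not determined it. We also do not know whether the term $1/(4m^2)$ in Theorem 3 can be removed.

## References

Bansal, N., A. Srinivasan, O. Svensson. 2021. Lift-and-round to improve weighted completion time on unrelated machines. *SIAM Journal on Computing* **50**. arXiv:1511.07826.

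Chan, L. M. A., A. Muriel, D. Simchi-Levi. 1998. Parallel machine scheduling, linear programming, and parameter list scheduling heuristics. *Operations Research* **46** 729–741.

Dyer, M. E., L. A. Wolsey. 1990. Formulating the single machine sequencing problem with release dates as a mixed integer program. *Discrete Applied Mathematics* **26** 255–270.

Feng, Y., W. Hu, S. Li. 2026. New convex programming technique for Nash social welfare and scheduling. arXiv:2604.24120.

Harris, D. G. 2024. Dependent rounding with strong negative-correlation, and scheduling on unrelated machines to minimize completion time. *Proceedings of SODA 2024*. arXiv:2308.07476.

Harris, D. G., G. Z. Li, N. Raju, R. Valieva. 2026. The Dirichlet mechanism for rounding with strong negative correlation, with applications. arXiv:2605.25078.

Im, S., S. Li. 2023. Improved approximations for unrelated machine scheduling. *Proceedings of SODA 2023*. arXiv:2211.10398.

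John, F. 1948. Extremum problems with inequalities as subsidiary conditions. *Studies and Essays Presented to R. Courant on His 60th Birthday*. Interscience, New York. 187–204.

Kawaguchi, T., S. Kyan. 1986. Worst case bound of an LRF schedule for the mean weighted flow-time problem. *SIAM Journal on Computing* **15** 1119–1129.

Li, S. 2020. Scheduling to minimize total weighted completion time via time-indexed linear programming relaxations. *SIAM Journal on Computing* **49**. arXiv:1707.08039.

Li, S. 2025. Approximating unrelated machine weighted completion time using iterative rounding and computer assisted proofs. *Proceedings of SODA 2025*. arXiv:2404.04773.

Queyranne, M. 1993. Structure of a simple scheduling polyhedron. *Mathematical Programming* **58** 263–285.

Sarmanov, O. V. 1966. Generalized normal correlation and two-dimensional Fréchet classes. *Soviet Mathematics Doklady* **7** 596–599.

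Schulz, A. S., M. Skutella. 2002. Scheduling unrelated machines by randomized rounding. *SIAM Journal on Discrete Mathematics* **15** 450–469.

Skutella, M. 2001. Convex quadratic and semidefinite programming relaxations in scheduling. *Journal of the ACM* **48** 206–242.

Tong, W., Y. Xu. 2026. Cross-shift analysis for unrelated-machine weighted completion time: a $(1.3168+\varepsilon)$-approximation. arXiv:2608.15496.

Van den Akker, J. M., C. A. J. Hurkens, M. W. P. Savelsbergh. 2000. Time-indexed formulations for machine scheduling problems: column generation. *INFORMS Journal on Computing* **12** 111–124.

von Aspern, M., A. S. Schulz, E. Vairo. 2026. Via a new LP relaxation: stronger performance guarantees for WSEPT, and an LP-based proof of Kawaguchi & Kyan. arXiv:2611.30731.

Vredeveld, T., C. Hurkens. 2002. Experimental comparison of approximation algorithms for scheduling unrelated parallel machines. *INFORMS Journal on Computing* **14** 175–189.
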